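# The exact minimax constant for block sparsity estimation from independent linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu estimate the soft block sparsity $k_\alpha(\mathbf x)=(\|\mathbf x\|_{2,\alpha}/\|\mathbf x\|_{2,1})^{\alpha/(1-\alpha)}$, $\alpha\in(0,2]\setminus\{1\}$, from $n$ stable random projections, with relative error of order $n^{-1/2}$. We find the best constant in this rate over all estimators and all non-adaptive, noiseless measurement matrices with independent rows. If the number of blocks $p$ satisfies $\ln p/\ln n\to\infty$, the optimal limiting variance is $\frac{\alpha^2}{(1-\alpha)^2}(\sqrt2+I_\alpha^{-1/2})^2$, where $I_\alpha$ is the Fisher information for the scale of the symmetric $\alpha$-stable law. Thus no distribution of the rows improves on stable projections, even in the leading constant. For $k_2$ the optimum is $18$, while the estimator of Zhou and Yu gives about $31.4$. The lower bound rests on a theorem showing that, on suitable random signals, every matrix with independent rows can be simulated by independent stable observations. We also solve the case of few long blocks, where $p\to\infty$, $p=o(\sqrt n)$ and the block size is much larger than $n$. There the optimum for $k_2$ is $8$, whether or not the rows are independent.

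## 1 Introduction

In compressive sensing (CS), an unknown signal $\mathbf x\in\mathbb R^N$ is observed through
$$\mathbf y=A\mathbf x+\boldsymbol\varepsilon,$$
where $A$ is a known $n\times N$ matrix, $\boldsymbol\varepsilon$ is noise and $n\ll N$. The number of measurements needed for recovery depends on the sparsity of $\mathbf x$, which is seldom known. Lopes [14, 15] proposed to measure sparsity by a ratio of norms, and to estimate the ratio with the stable random projections of Indyk [10].

Zhou and Yu [21] extended this approach to signals made of $p$ blocks of length $d$, and complex signals were treated in [19]. They use independent measurement vectors whose blocks are isotropic stable, estimate $\|\mathbf x\|_{2,1}$ and $\|\mathbf x\|_{2,\alpha}$ from empirical characteristic functions, and prove a central limit theorem for the resulting estimator of $k_\alpha(\mathbf x)$. Without noise, its limiting variance does not depend on $\mathbf x$, $p$ or $d$.

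### 1.1 Motivations

For a prescribed accuracy, the number of measurements is proportional to the limiting variance. There are three ways in which one might reduce it.

(a) One can change the scale estimator. This is well understood: efficient or nearly efficient estimators for stable projections are given in [6, 12, 13].

(b) One can use the matrix. The estimators of [15, 21] see only $\mathbf y$, although $A$ is known.

(c) One can change the distribution of the measurement vectors. They could be sparse, have dependent entries, combine several scales, or follow a different law in each row.

The Cramér–Rao bounds in [12, 13] concern an i.i.d. stable sample, so they say nothing about (b) or (c). Lower bounds for general sketches, such as [9, 11], show that relative accuracy $\epsilon$ for a norm has a cost of order $\epsilon^{-2}$, but they do not identify the constant. A sharp constant is known for Euclidean Johnson–Lindenstrauss embeddings [4]. The minimax bound in [15] concerns deterministic matrices. To our knowledge, no earlier result determines the best constant over the laws of the rows, either for $k_\alpha$ or for a single $\ell_\alpha$ norm with $\alpha<2$.

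### 1.2 Contributions

First, we prove a reduction (Theorem 1). Given any random matrix with independent rows and sufficiently many columns, we slightly perturb an i.i.d. stable signal. The measurements then carry essentially no more information about its scale than $n$ independent stable variables, even when the matrix is known. No moment, isotropy or identical distribution assumption is made.

Then we determine the limit of the minimax risk over matrices with independent rows when $\ln p/\ln n\to\infty$ (Theorem 2). The result covers $k_\alpha$ and the mixed norms, for every block size including $d=1$. In this regime (b) and (c) bring no gain. The upper bound is an application of (a), and the contribution is the matching lower bound.

Finally, we show that a condition on $p$ is needed (Theorem 3). With few long blocks, (b) lowers the constant further, and we find the optimum there too.

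Several tools come from earlier work. Testing between random signals is a standard way to bound sketches [2]. Random heavy-tailed coordinate weights appear in [1, 20], and the leave-one-out sampling argument follows [5, 7].

### 1.3 Organization and Notations

Section 2 defines the risk and collects facts on stable laws. Section 3 states the results, Section 4 compares the constants, and Section 5 concludes. All proofs are in the Appendix.

We write $N=pd$, $\mathbf x[j]$ for the $j$-th block, and $\|\mathbf x\|_{2,\alpha}=(\sum_j\|\mathbf x[j]\|_2^\alpha)^{1/\alpha}$. The standard basis vectors are $\mathbf e_i$, and $\circ$ is the entrywise product. $\Phi$ is the standard normal distribution function, and $\mathrm{TV}$ is the total variation distance between laws. The constants $c,C>0$ may change from line to line, but never depend on the dimensions or on the law of the matrix.

## 2 Minimax Risk and Stable Laws

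### 2.1 Definitions

Fix $0<\alpha_1<\alpha_2\le2$ and $(\eta_1,\eta_2)\neq(0,0)$, and let
$$T(\mathbf x)=\|\mathbf x\|_{2,\alpha_1}^{\eta_1}\,\|\mathbf x\|_{2,\alpha_2}^{\eta_2}.$$
This includes each mixed norm of order at most $2$. It also includes $k_\alpha$, for which $\{\alpha_1,\alpha_2\}=\{1,\alpha\}$ and $|\eta_1|=|\eta_2|=\alpha/|1-\alpha|$.

A *design* is a random $n\times N$ matrix $A$ whose law may depend on $n,p,d$ but not on $\mathbf x$. An *estimator* is a possibly randomized function of $(A,A\mathbf x)$. It may also use the variables from which $A$ was generated, since these can be redrawn from their conditional law given $A$.

**Definition 1.** For $z>0$, let
$$R_n(z)=\inf_{A,\hat T}\ \sup_{\mathbf x\ne\mathbf 0}\ P\left(\sqrt n\,\Big|\frac{\hat T}{T(\mathbf x)}-1\Big|>z\right),$$
where the infimum runs over all designs with independent rows and all estimators. Let $R_n^*(z)$ be the same infimum over all designs.

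An estimator that is uniformly asymptotically normal with variance $V$ has limiting risk $2\Phi(-z/\sqrt V)$.

Let $S_\alpha$ have characteristic function $e^{-|u|^\alpha}$ and density $f_\alpha$, and put
$$I_\alpha=\int\Big(1+\frac{sf_\alpha'(s)}{f_\alpha(s)}\Big)^2f_\alpha(s)\,ds .$$
Direct calculation gives $I_1=1/2$ and $I_2=2$.

### 2.2 Properties

We have $S_\alpha\overset d=D^{1/2}g$, where $g\sim N(0,1)$ is independent of $D>0$ and $Ee^{-uD}=\exp(-(2u)^{\alpha/2})$ [16]. Hence $f_\alpha$ is positive and unimodal. It is also bounded, so
$$\mathrm{TV}(S_\alpha+h,\,S_\alpha)\le f_\alpha(0)|h|.\tag{1}$$

An *$\alpha$-stable row* is a vector $\mathbf a$ with independent blocks $D_j^{1/2}\mathbf q_j$, where $D_j$ is a copy of $D$ and $\mathbf q_j\sim N(0,\mathrm I_d)$ is independent of it. By Lemma 4 of [21],
$$\langle\mathbf a,\mathbf x\rangle\overset d=\|\mathbf x\|_{2,\alpha}S_\alpha.\tag{2}$$

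**Lemma 1.** *The variable $\ln|S_\alpha|$ has a positive, continuously differentiable density, whose Fisher information for location is $I_\alpha\in(0,2]$. The map $\alpha\mapsto I_\alpha$ is continuous on $(0,2]$.*

## 3 Optimal Block Sparsity Estimation

### 3.1 Reduction to Independent Stable Observations

If $\boldsymbol\xi$ has i.i.d. stable entries and $B$ is a fixed matrix, then $B\boldsymbol\xi$ is a stable vector, generally with dependent coordinates. When the rows of $B$ are drawn independently, a small change of the signal, made without seeing $B$, hides this dependence.

**Theorem 1.** *Let $0<s<\beta<2$ or $s=\beta=2$. There are $c,C>0$, depending only on $s$ and $\beta$, with the following property.*

*Let $B$ be a random $n\times M$ matrix with independent rows, $n\ge2$, and put $\delta=Cn^3M^{-c}$. Then there are random vectors $\boldsymbol\xi,\mathbf u,\mathbf v\in\mathbb R^M$, jointly independent of $B$, such that the entries of $\boldsymbol\xi$ are i.i.d. copies of $S_\beta$ and:*

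*(a) $E\|\mathbf u-\boldsymbol\xi\|_s^s+E\|\mathbf v\|_s^s\le\delta M$.*

*(b) There are random vectors $\boldsymbol\gamma\in[0,\infty)^n$ and $\mathbf h\in\mathbb R^n$, defined jointly with $B$ and not depending on $t$, such that for all $t\in[1/2,2]$,*
$$\mathrm{TV}\Big(\big(B,\ B(t\mathbf u+\mathbf v)\big),\ \big(B,\ t\boldsymbol\gamma\circ\mathbf S+\mathbf h\big)\Big)\le\delta .$$
*Here $\mathbf S$ consists of $n$ i.i.d. copies of $S_\beta$ and is independent of $(B,\boldsymbol\gamma,\mathbf h)$.*

**Remark 1.** Independent rows may be almost parallel, so an estimator may learn from very small differences between measurements. Approximating each measurement separately would therefore not suffice. For $\beta<2$, the proof adds two Gaussian perturbations. A sparse one hides all columns except some exceptional ones. By independence, an exceptional column is rarely exceptional in two rows. A weak dense perturbation then hides the difference between that column and a multiple of a basis vector.

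### 3.2 The Exact Constant for Many Blocks

**Theorem 2.** *Let $n\to\infty$ and $\ln p/\ln n\to\infty$, with arbitrary block sizes $d\ge1$. For every $z>0$, the minimax risk over designs with independent rows satisfies*
$$R_n(z)\longrightarrow2\Phi(-z/\sqrt V),\qquad V=\Big(\frac{|\eta_1|}{\sqrt{I_{\alpha_1}}}+\frac{|\eta_2|}{\sqrt{I_{\alpha_2}}}\Big)^2 .$$
*The limit is achieved with stable rows and estimators that do not use the entries of $A$. In particular, $V=1/I_\alpha$ for $\|\mathbf x\|_{2,\alpha}$ with $\alpha\in(0,2]$, and*
$$V=\frac{\alpha^2}{(1-\alpha)^2}\Big(\sqrt2+\frac1{\sqrt{I_\alpha}}\Big)^2\quad\text{for }k_\alpha\text{ with }\alpha\in(0,2]\setminus\{1\}.$$

**Corollary 1.** *Fix $\delta\in(0,1)$, and let $\epsilon\to0$ with $\ln p/\ln(1/\epsilon)\to\infty$. The least number of independent rows that allows $T(\mathbf x)$ to be estimated within relative error $\epsilon$, with probability at least $1-\delta$ for each $\mathbf x\neq\mathbf 0$, is*
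$$(1+o(1))\,V\,\big[\Phi^{-1}(1-\delta/2)\big]^2\,\epsilon^{-2}.$$

**Remark 2.** Theorem 2 also holds with the i.i.d. noise of [21], which has a fixed law with finite mean, if the supremum is taken over $\|\mathbf x\|_2\ge1$. For the lower bound, an estimator can add such noise itself, and the signals in the proof have norm at least one with probability tending to one. For the upper bound, multiply the stable rows by $n^2$. By (1) and (2), the noise then changes the law of $\mathbf y$ by $O(1/n)$.

### 3.3 The Exact Constant for Few Long Blocks

If $d=1$ and $p\le n$, the whole signal can be measured. With long blocks, $p$ can be small while $n\ll N$, and the mixing variables $D_j$ of the stable rows become useful.

First apply $r$ standard Gaussian rows to each block separately, and let $\tilde\sigma_j^2$ be the mean square of the measurements of block $j$. Then take $m$ measurements $y_i$ with $\alpha$-stable rows, whose mixing variables are $D_{ij}$, and set
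$$\widehat{\|\mathbf x\|_{2,\alpha}^2}=\Big(\sum_j\tilde\sigma_j^\alpha\Big)^{2/\alpha}\cdot\frac1m\sum_{i=1}^m\frac{y_i^2}{\sum_jD_{ij}\tilde\sigma_j^2}.\tag{3}$$
All these rows are independent and non-adaptive.

**Theorem 3.** *Let $p\to\infty$, $p=o(\sqrt n)$ and $d/n\to\infty$. For every $z>0$, both $R_n(z)$ and $R_n^*(z)$ converge to $2\Phi(-z/\sqrt{V_0})$, where*
$$V_0=\tfrac12\big(|\eta_1|+|\eta_2|\big)^2 .$$
*The limit is achieved by using (3) for each norm. For $k_\alpha$ we have $V_0=2\alpha^2/(1-\alpha)^2$.*

## 4 Numerical Comparison

Without noise, the limiting variance for $k_2$ in [21] is $\theta_2/\pi_2+4\theta_1/(1-\pi_2)$. Here $\pi_2$ is the proportion of Gaussian rows, and
$$\theta_1=\frac{e^{2c_1}-1}{2c_1^2},\qquad\theta_2=\frac{\cosh(2c_2^2)-1}{c_2^4}$$
for tuning constants $c_1,c_2$. The pilot tuning of [21] corresponds to $c_\alpha=1/\mathrm{median}|S_\alpha|$. The following limiting variances are evaluated from the formulas.

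| Procedure | $\Vert\mathbf x\Vert_{2,1}$ | $\Vert\mathbf x\Vert_2$ | $k_2(\mathbf x)$ |
|---|---|---|---|
| [21], pilot tuning, $\pi_2=1/2$ for $k_2$ | 3.19 | 0.74 | 31.4 |
| [21], infimum over tuning and allocation | 3.09 | 0.5 | 24.3 |
| Optimum for independent rows and many blocks (Theorem 2) | 2 | 0.5 | 18 |
| Optimum for few long blocks (Theorem 3) | 0.5 | 0.5 | 8 |

With many blocks, about 43% of the measurements used for $k_2$ by the first procedure can be saved, and independent rows cannot save more. The optimal allocation has two Cauchy rows for each Gaussian row.

## 5 Conclusion

When $\ln p/\ln n\to\infty$, stable projections with an efficient scale estimator are asymptotically minimax among all designs with independent rows, including the constant. With few long blocks, using the matrix gives a smaller constant, which is optimal among all non-adaptive designs.

We have not determined the constant between these two regimes. Nor do we know whether Theorem 2 holds for dependent rows, since the proof of Theorem 1 relies on independence.

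## Appendix: Proofs

**Proof of Lemma 1.** The density of $\ln|g|$ is $h_0(x)=\sqrt{2/\pi}\exp(x-e^{2x}/2)$, and $h_0'=(1-e^{2x})h_0$ is bounded and continuous. The density $h$ of $\ln|S_\alpha|$ is a mixture of translates of $h_0$. It is therefore positive and continuously differentiable, with score
$$\psi=-h'/h=E\big[g^2-1\,\big|\,\ln|S_\alpha|\big].$$
A change of variables gives $E\psi^2=I_\alpha>0$. Jensen's inequality gives $I_\alpha\le2$ and $E\psi^4\le60$.

As $\beta\to\alpha$, Fourier inversion shows that $f_\beta\to f_\alpha$ and $f_\beta'\to f_\alpha'$ uniformly. So the integral defining $I_\beta$ converges on each interval $[-b,b]$. The remaining part is at most $(60P(|S_\beta|>b))^{1/2}$, which is small for large $b$, uniformly in $\beta$ near $\alpha$. ∎

We need three further lemmas. For a positive semidefinite matrix $\Sigma$, define
$$|\mathbf b|_\Sigma=\sup\{\langle\mathbf a,\mathbf b\rangle:\mathbf a^T\Sigma\mathbf a\le1\}.$$
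This is a Euclidean norm on the range of $\Sigma$, and is infinite outside it.

**Lemma 2.** *If $\mathbf G\sim N(0,\Sigma)$, then $\mathrm{TV}(\mathbf G+\mathbf b,\mathbf G)\le\min(1,|\mathbf b|_\Sigma)$. If the $\xi_j$ are i.i.d. copies of $S_\beta$ and $0\le t\le2$, then*
$$E\min\Big(1,\Big|t\sum_j\xi_j\mathbf b_j\Big|_\Sigma\Big)\le4\Big(\sum_j|\mathbf b_j|_\Sigma^\beta\Big)^{1/2}.$$

*Proof.* We may assume that all the norms are finite and, after changing coordinates on the range, that $\Sigma$ is the identity. The first distance is then $2\Phi(\|\mathbf b\|_2/2)-1$. For $\mathbf X=t\sum_j\xi_j\mathbf b_j$, taken independent of $\mathbf G$,
$$E\big(1-e^{-\|\mathbf X\|_2^2/2}\big)=E\big(1-\cos\langle\mathbf G,\mathbf X\rangle\big)=E\big(1-e^{-t^\beta\sum_j|\langle\mathbf G,\mathbf b_j\rangle|^\beta}\big)\le4\sum_j\|\mathbf b_j\|_2^\beta .$$
Now use $\min(1,x^2)\le3(1-e^{-x^2/2})$ and the Cauchy–Schwarz inequality. ∎

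Call a coordinate $j$ *dominant* for a subspace $\mathcal V$ if some $\mathbf a\in\mathcal V$ has $a_j^2>\sum_{k\ne j}a_k^2$.

**Lemma 3.** *At most $2\dim\mathcal V$ coordinates are dominant for $\mathcal V$.*

*Proof.* At a dominant coordinate, the diagonal entry of the orthogonal projector onto $\mathcal V$ exceeds $1/2$. The trace of this projector is $\dim\mathcal V$. ∎

**Lemma 4.** *Fix an integer $H\ge1$, numbers $\zeta>0$ and $a>z$, and a sequence of designs. Suppose that there are random non-zero signals $\mathbf x_0,\dots,\mathbf x_H$ and a random $\tau>0$, jointly independent of $A$, such that*
$$\ln T(\mathbf x_k)=\ln\tau+2ka/\sqrt n+o_P(n^{-1/2}),\qquad 0\le k\le H,\tag{4}$$
$$\limsup_n\mathrm{TV}\big((\tau,A,A\mathbf x_k),(\tau,A,A\mathbf x_{k+1})\big)\le2\Phi(\zeta)-1,\qquad 0\le k<H.\tag{5}$$
*Then, for every sequence of estimators, the supremum in Definition 1 has lower limit at least $\frac{2H}{H+1}\Phi(-\zeta)$.*

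*Proof.* Guess $k$ by choosing the point $\ln\tau+2ka/\sqrt n$ nearest to $\ln\hat T$, with an arbitrary guess if $\hat T\le0$. By (4), outside an event of probability $o(1)$, the guess is correct whenever the relative error is at most $z/\sqrt n$.

Let $\varphi_k$ be the densities of $(\tau,A,A\mathbf x_k)$ with respect to a common measure. The $H+1$ probabilities of a correct guess have sum at most
$$\int\max_k\varphi_k\le1+\sum_{k<H}\int(\varphi_{k+1}-\varphi_k)_+\le1+H(2\Phi(\zeta)-1)+o(1).$$
Averaging over $k$ proves the claim. ∎

**Proof of Theorem 1.** Let $\mathbf r_i$ be the rows and $\mathbf b_j$ the columns of $B$. Take independent copies $B^{(1)},B^{(2)},\dots$ of $B$, and let $\mathcal V_m$ be the span of all rows of the first $m$ copies. Let $\mathcal U_i$ be the span of the rows of $B$ other than the $i$-th, and define $\mathcal U_i^{(l)}$ in the same way from $B^{(l)}$.

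If $\beta<2$, take i.i.d. weights $w_1,\dots,w_M$, independent of the matrices, with $P(w_j>x)=x^{-\beta}$ for $x\ge1$. If $\beta=2$, take $w_j=1$. Distances and projections in $\mathbb R^M$ refer to the norm $\|\mathbf a\|_w=\|\mathbf w\circ\mathbf a\|_2$. Put
$$\Sigma=B\,\mathrm{diag}(w_j^2)\,B^T,\qquad\rho_i=\mathrm{dist}(\mathbf r_i,\mathcal U_i).$$
For every $\mathbf a\in\mathbb R^n$,
$$|a_i|\rho_i\le\|B^T\mathbf a\|_w=(\mathbf a^T\Sigma\mathbf a)^{1/2}.\tag{6}$$

Let $L\ge1$ be an integer, chosen below. Given $\mathbf w$ and $\mathbf r_i$, the distances from $\mathbf r_i$ to $\mathcal U_i,\mathcal U_i^{(1)},\dots,\mathcal U_i^{(L)}$ are i.i.d., because the rows are independent. The first is strictly the smallest with probability at most $1/(L+1)$. Hence
$$P\big(\mathrm{dist}(\mathbf r_i,\mathcal V_L)>\rho_i\big)\le1/L.\tag{7}$$
Below, $\boldsymbol\xi$ and the standard Gaussian vectors $\mathbf g,\mathbf g'$ are independent of each other and of everything else.

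*Case $\beta<2$.*

*Step 1: coordinate bounds on a subspace.* For a subspace $\mathcal V$, let
$$q_j(\mathcal V)=\sup\{|a_j|^\beta:\mathbf a\in\mathcal V,\ \|\mathbf a\|_w\le1\}.$$
We claim that, for fixed $\mathcal V$,
$$E\sum_jq_j(\mathcal V)\le2\dim\mathcal V.\tag{8}$$
Let $\lambda_j=\sup\{|a_j|:\mathbf a\in\mathcal V,\ \sum_{k\ne j}w_k^2a_k^2\le1\}\in[0,\infty]$. This is independent of $w_j$, and
$$q_j(\mathcal V)\le\min(1,\lambda_j^\beta)=P(w_j\lambda_j>1\mid\lambda_j).$$
If $w_j\lambda_j>1$, then $j$ is dominant for $\mathbf w\circ\mathcal V$. So (8) follows from Lemma 3.

*Step 2: assigning each column to one row.* Put $q_{ij}=q_j(\mathcal V_L+\mathbb R\mathbf r_i)$. Let $i(j)$ be the first index that maximizes $q_{ij}$, and let $q_j^*=\max_{i\ne i(j)}q_{ij}$. Write $\mathbf r_i=\bar{\mathbf r}_i+\tilde{\mathbf r}_i$, where $\bar{\mathbf r}_i$ is the projection onto $\mathcal V_L$. By (7), the event $\mathcal G$ that $\|\tilde{\mathbf r}_i\|_w\le\rho_i$ for all $i$ has probability at least $1-n/L$.

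Suppose that $\mathcal G$ holds and $\mathbf a^T\Sigma\mathbf a\le1$. The vector $\sum_ia_i\bar{\mathbf r}_i$ is the projection of $B^T\mathbf a$ onto $\mathcal V_L$, so
$$\Big|\sum_ia_i\bar r_{ij}\Big|^\beta\le q_j(\mathcal V_L)\le q_j^* .$$
By (6), $a_i\tilde{\mathbf r}_i\in\mathcal V_L+\mathbb R\mathbf r_i$ has norm at most one, so $|a_i\tilde r_{ij}|^\beta\le q_{ij}$. Define $\mathbf b_j'=\mathbf b_j-\tilde r_{i(j)j}\mathbf e_{i(j)}$. Then $\langle\mathbf a,\mathbf b_j'\rangle$ is a sum of $n$ terms, each at most $(q_j^*)^{1/\beta}$ in absolute value. Therefore
$$|\mathbf b_j'|_\Sigma^\beta\le n^2q_j^*\quad\text{on }\mathcal G.\tag{9}$$

Let $\mathcal F$ be generated by $\mathbf w$ and the copies of $B$, and put
$$\nu_j=\frac1M+\sum_iE[q_{ij}\mid\mathcal F],\qquad\nu=\sum_j\nu_j .$$
By (8), $E\nu\le1+2n(nL+1)\le4n^2L$. Given $\mathcal F$, the variables $q_{1j},\dots,q_{nj}$ are independent. The event $q_j^*>x$ requires two of them to exceed $x$, so Markov's inequality gives $P(q_j^*>x\mid\mathcal F)\le(\nu_j/x)^2$. Integrating,
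$$E\big[(q_j^*-L^5\nu_j)_+\mid\mathcal F\big]\le L^{-5}\nu_j.\tag{10}$$

*Step 3: covering most columns by a sample.* Let $K=L^{10}$. Given $\mathcal F$, and independently of $B$, draw i.i.d. indices $J_1,\dots,J_K$ with probabilities $\nu_j/\nu$. Put
$$\Sigma'=\sum_{k=1}^K\nu_{J_k}^{-2/\beta}\mathbf b_{J_k}\mathbf b_{J_k}^T,\qquad U=\{j:|\mathbf b_j|_{\Sigma'}^\beta>\nu_j\}.$$
Draw one more index $J_0$ in the same way. If $J_0\in U$, then coordinate $0$ is dominant for the subspace
$$\Big\{\big(\nu_{J_k}^{-1/\beta}\langle\mathbf a,\mathbf b_{J_k}\rangle\big)_{k=0}^K:\mathbf a\in\mathbb R^n\Big\}.$$
By exchangeability and Lemma 3, $P(J_0\in U\mid\mathcal F,B)\le2n/K$. Thus $E\sum_{j\in U}\nu_j\le(2n/K)E\nu$. Together with (10), this gives
$$E\sum_{j\in U}q_j^*\le\big(2nL^5/K+L^{-5}\big)E\nu\le12n^3L^{-4}.\tag{11}$$

*Step 4: the signal.* Take $L=\lfloor M^{(1-s/\beta)/24}\rfloor$, and define
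$$\mathbf u=\boldsymbol\xi,\qquad\mathbf v=L^{-1}\,\mathbf w\circ\mathbf g+L^{3/\beta}\sum_{k=1}^Kg_k'\,\nu_{J_k}^{-1/\beta}\mathbf e_{J_k}.$$
These vectors are independent of $B$. Since $Ew_j^s<\infty$ and $\nu_j\ge1/M$,
$$E\|\mathbf v\|_s^s\le C\big(L^{-s}M+K^2L^3M^{s/\beta}\big)\le CM\big(L^{-s}+L^{-1}\big),$$
which proves (a).

For (b), write
$$B(t\mathbf u+\mathbf v)=t\sum_{j\in U}\xi_j\tilde r_{i(j)j}\mathbf e_{i(j)}+t\sum_{j\in U}\xi_j\mathbf b_j'+t\sum_{j\notin U}\xi_j\mathbf b_j+B\mathbf v .$$
Given everything except $\mathbf g$ and $\mathbf g'$, the vector $B\mathbf v$ is a sum of independent Gaussian vectors with covariances $L^{-2}\Sigma$ and $L^{6/\beta}\Sigma'$. Regard the second sum as a shift of the first Gaussian vector, and the third sum as a shift of the other.

Apply both parts of Lemma 2, followed by (9), (11), the definition of $U$ and Jensen's inequality. Deleting these two sums changes the joint law with $B$ by at most
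$$P(\mathcal G^c)+4\Big(L^2n^2\,E\sum_{j\in U}q_j^*\Big)^{1/2}+4\big(L^{-3}E\nu\big)^{1/2}\le\frac{23n^3}{L}$$
in total variation.

In the first sum, different rows involve disjoint sets of the $\xi_j$. Given everything except $\boldsymbol\xi$, this sum has the law of $t\boldsymbol\gamma\circ\mathbf S$, where
$$\gamma_i^\beta=\sum_{j\in U:\ i(j)=i}|\tilde r_{ij}|^\beta .$$
Taking $\mathbf h=B\mathbf v$ proves (b).

*Case $\beta=2$.* Take $L=\lceil\sqrt M\rceil$, and choose $m$ uniformly from $\{L,\dots,2L-1\}$, independently of everything else. Let $Q$ be the projector onto $\mathcal V_m^\perp$, and set
$$\mathbf u=Q\boldsymbol\xi,\qquad\mathbf v=L^{-1/6}\mathbf g .$$
Then $E\|\mathbf u-\boldsymbol\xi\|_2^2\le4nL$ and $E\|\mathbf v\|_2^2=ML^{-1/3}$, which proves (a).

Let $\mathbf f_i$ be the projection of $Q\mathbf r_i$ onto the span of $Q\mathbf r_1,\dots,Q\mathbf r_{i-1}$. The vectors $Q\mathbf r_i-\mathbf f_i$ are mutually orthogonal, and
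$$\|\mathbf f_i\|_2^2\le\mathrm{dist}^2(\mathbf r_i,\mathcal V_m)-\mathrm{dist}^2(\mathbf r_i,\mathcal V_m+\mathcal U_i).$$
Fix $i$, and put $\Delta_l=\mathrm{dist}^2(\mathbf r_i,\mathcal V_l)-\mathrm{dist}^2(\mathbf r_i,\mathcal V_{l+1})$. Replacing $\mathcal U_i$ by $\mathcal U_i^{(m+1)}$ does not change its joint law with $(\mathbf r_i,\mathcal V_m)$. Moreover, (7) also holds after this replacement, since $m+1>L$. Hence
$$\begin{aligned}P\big(\|\mathbf f_i\|_2>L^{-1/3}\rho_i\big)&\le P\big(\Delta_m>L^{-2/3}\,\mathrm{dist}^2(\mathbf r_i,\mathcal U_i^{(m+1)})\big)\\&\le L^{-1}+P\big(\Delta_m>L^{-2/3}\,\mathrm{dist}^2(\mathbf r_i,\mathcal V_L)\big)\le2L^{-1/3}.\end{aligned}$$
The last step uses $\sum_{l\ge L}\Delta_l\le\mathrm{dist}^2(\mathbf r_i,\mathcal V_L)$, which allows at most $L^{2/3}$ bad values of $m$.

Now $(B\mathbf u)_i=\langle Q\mathbf r_i-\mathbf f_i,\boldsymbol\xi\rangle+X_i$, with $X_i=\langle\mathbf f_i,\boldsymbol\xi\rangle$. Suppose that $\|\mathbf f_i\|_2\le L^{-1/3}\rho_i$ for all $i$. Then (6) gives $|\mathbf X|_\Sigma\le\sum_{i:\rho_i>0}|X_i|/\rho_i$, whose mean over $\boldsymbol\xi$ is at most $\sqrt2\,nL^{-1/3}$.

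Given $B$, we have $B\mathbf v\sim N(0,L^{-1/3}\Sigma)$. By Lemma 2, deleting $t\mathbf X$ therefore costs at most $2nL^{-1/3}+3nL^{-1/6}$ in total variation. By orthogonality, (b) follows with $\gamma_i=\|Q\mathbf r_i-\mathbf f_i\|_2$ and $\mathbf h=B\mathbf v$. ∎

**Proof of Theorem 2.**

*Upper bound.* By (2), $m$ independent $\alpha$-stable rows give i.i.d. variables $X_i=\ln|y_i|$ distributed as $\theta+X$, where $\theta=\ln\|\mathbf x\|_{2,\alpha}$ and $X=\ln|S_\alpha|$. Let $\tilde\theta$ be their sample median minus the median of $X$, so that $\tilde\theta-\theta=O_P(m^{-1/2})$. For a smooth, compactly supported $\phi$ with $E\phi'(X)\ne0$, take the one-step estimator
$$\hat\theta=\tilde\theta+\frac{m^{-1}\sum_i\phi(X_i-\tilde\theta)-E\phi(X)}{E\phi'(X)} .$$
The law of $\hat\theta-\theta$ does not depend on $\mathbf x$, $p$ or $d$. A Taylor expansion shows that $\sqrt m(\hat\theta-\theta)$ is asymptotically centered normal with variance
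$$\frac{\mathrm{Var}\,\phi(X)}{(E\phi'(X))^2}=\frac{\mathrm{Var}\,\phi(X)}{(E[\phi(X)\psi(X)])^2}.$$
This tends to $1/I_\alpha$ as $\phi$ tends to the score $\psi$ in mean square.

Give the $r$-th norm a proportion $\pi_r\propto|\eta_r|I_{\alpha_r}^{-1/2}$ of the rows, omitting it if $\eta_r=0$. The plug-in estimator of $T$ then has limiting variance arbitrarily close to $\sum_r\eta_r^2/(\pi_rI_{\alpha_r})=V$. Hence $\limsup R_n(z)\le2\Phi(-z/\sqrt V)$.

*Lower bound.* Fix a sequence of designs with independent rows.

*Step 1: the signals.* Choose $\alpha_1<s_1<\beta_1<\alpha_2$ and put $s_2=\alpha_2$. Choose $\beta_2\in(\alpha_2,2)$ if $\alpha_2<2$, and put $\beta_2=2$ otherwise. Set
$$\kappa=\tfrac13\big(1/\alpha_1-1/s_1\big),\qquad M_1=\lfloor p/2\rfloor,\qquad M_2=\lfloor M_1^{\kappa\alpha_1/2}\rfloor .$$
Then $M_1+M_2\le p$, and both numbers grow faster than every power of $n$.

Take two disjoint sets of $M_1$ and $M_2$ blocks, and keep only the first coordinate of each block. The corresponding submatrices $B_1,B_2$ of $A$ have independent rows. For $r=1,2$, apply Theorem 1 to $B_r$ with parameters $(s_r,\beta_r)$. Draw the two triples $(\boldsymbol\xi_r,\mathbf u_r,\mathbf v_r)$ independently of each other and of $A$. Independently of these, let $\lambda=M_1^\vartheta$, where $\vartheta$ is uniform on $[1/s_1+\kappa,\ 1/s_1+2\kappa]$.

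Let $V_\beta=(\sum_r|\eta_r|I_{\beta_r}^{-1/2})^2$, and fix $H\ge1$ and $\zeta>z/\sqrt{V_\beta}$. With $\mathrm{sgn}(0)=1$, define for $0\le k\le H$
$$t_{rk}=\exp\Big(\frac{2k\zeta\,\mathrm{sgn}(\eta_r)}{\sqrt{nI_{\beta_r}}}\Big),\qquad\mathbf x_{rk}=t_{rk}\mathbf u_r+\mathbf v_r .$$
For large $n$, every $t_{rk}$ lies in $[1/2,2]$. The signal $\mathbf x_k$ equals $\mathbf x_{1k}$ on the first set of coordinates, $\lambda\mathbf x_{2k}$ on the second, and zero elsewhere.

*Step 2: verification of (4).* The variable $|S_{\beta_r}|^{\alpha_r}$ has a finite mean $\mu_r$ and a finite moment of some order $b\in(1,2]$. By the von Bahr–Esseen inequality [3], an average of $M_r$ copies differs from $\mu_r$ by $O_P(M_r^{1/b-1})$. By the power mean inequality and Theorem 1(a),
$$M_r^{-1/\alpha_r}\|\mathbf x_{rk}-t_{rk}\boldsymbol\xi_r\|_{\alpha_r}\le M_r^{-1/s_r}\|\mathbf x_{rk}-t_{rk}\boldsymbol\xi_r\|_{s_r}=O_P\big((n^3M_r^{-c})^{1/s_r}\big).$$
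Both errors decay faster than every power of $n$. The triangle inequality for $\|\cdot\|_{\alpha_r}^{\min(1,\alpha_r)}$ gives
$$\|\mathbf x_{rk}\|_{\alpha_r}=t_{rk}(\mu_rM_r)^{1/\alpha_r}\big(1+o_P(n^{-1/2})\big).$$

Each part of the signal is negligible in the other norm, by a power of $M_1$:
$$\|\mathbf x_{1k}\|_{\alpha_2}\le\|\mathbf x_{1k}\|_{s_1}=O_P(M_1^{1/s_1})=O_P(\lambda M_1^{-\kappa}),$$
$$\lambda\|\mathbf x_{2k}\|_{\alpha_1}=O_P(\lambda M_2^{1/\alpha_1})=O_P(M_1^{1/\alpha_1-\kappa/2}).$$
Thus (4) holds with $a=\zeta\sqrt{V_\beta}>z$ and $\tau=\lambda^{\eta_2}\prod_r(\mu_rM_r)^{\eta_r/\alpha_r}$.

*Step 3: separating the two stable laws.* Given $A$, the vectors $B_1\mathbf x_{1k}$ and $B_2\mathbf x_{2k}$ are independent, and the conditional law of each depends only on its own submatrix. The distance in Theorem 1(b) is the mean of the conditional distances given that submatrix. So, at a cost of $o(1)$ in total variation, we may replace $A\mathbf x_k$ by
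$$t_{1k}\boldsymbol\gamma_1\circ\mathbf S_1+\lambda t_{2k}\boldsymbol\gamma_2\circ\mathbf S_2+\mathbf h_1+\lambda\mathbf h_2 .$$
Here $\mathbf S_1$, $\mathbf S_2$, $\lambda$ and $\Omega=(A,\boldsymbol\gamma_1,\boldsymbol\gamma_2,\mathbf h_1,\mathbf h_2)$ are independent, with laws that do not depend on $k$. Revealing $\lambda$ and $\Omega$ can only increase the distance in (5). The $i$-th observation then becomes
$$\gamma_{1i}\,t_{1k}S_{1i}+\lambda\gamma_{2i}\,t_{2k}S_{2i}.$$

Put $b_0=\min(1,\alpha_1)$. Call row $i$ *mixed* if $\gamma_{1i}$ and $\lambda\gamma_{2i}$ are positive and their ratio lies in $[n^{-2/b_0},n^{2/b_0}]$. Since $\ln\lambda$ is uniform on an interval of length $\kappa\ln M_1$, each row is mixed with probability at most $4\ln n/(b_0\kappa\ln M_1)=o(1)$. So there are $o_P(n)$ mixed rows. For these, reveal both $t_{1k}S_{1i}$ and $t_{2k}S_{2i}$.

In every other row, delete the term with the smaller coefficient. By (1), and because $b_0<\beta_r$ and $b_0\le1$, the cost per row is at most
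$$\max_rE\min\big(1,Cn^{-2/b_0}|S_{\beta_r}|\big)=O(n^{-2}).$$
Up to a total error of $o(1)$, the data are now a function of $(\lambda,\Omega)$ and of two independent samples. The $r$-th sample consists of $n_r$ copies of $t_{rk}S_{\beta_r}$. The sizes are determined by $(\lambda,\Omega)$ and satisfy $n_1+n_2\le n+o_P(n)$.

*Step 4: verification of (5).* We use local asymptotic normality [18, Theorem 7.2 and Lemma 7.6]. For a location family with a positive, continuously differentiable density and finite information $I$, take $m$ observations and a shift $h_m/\sqrt m$ with $h_m\to h$. The log-likelihood ratio then converges under the null hypothesis to $N(-h^2I/2,\ h^2I)$. By Lemma 1, this applies to the logarithms of the absolute values of our samples. Their signs carry no information.

Consider deterministic sizes with $n_r/n\to\pi_r$ and $\bar\pi=\pi_1+\pi_2\le1$. A sample of bounded size contributes $o_P(1)$, so the log-likelihood ratio $\ell_n$ of $k+1$ against $k$ converges to $N(-2\zeta^2\bar\pi,\ 4\zeta^2\bar\pi)$. The total variation distance is therefore
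$$E(1-e^{\ell_n})_+\longrightarrow2\Phi(\zeta\sqrt{\bar\pi})-1\le2\Phi(\zeta)-1 .$$
By passing to subsequences, this upper bound is uniform over sizes with $n_1+n_2\le n+o(n)$. Averaging over $(\lambda,\Omega)$ proves (5).

Since the designs were arbitrary, Lemma 4 gives $\liminf R_n(z)\ge\frac{2H}{H+1}\Phi(-\zeta)$. Let $H\to\infty$ and $\zeta\downarrow z/\sqrt{V_\beta}$. Finally let $\beta_r\to\alpha_r$, so that $V_\beta\to V$ by Lemma 1. ∎

**Proof of Corollary 1.** Take $n=\lfloor aV[\Phi^{-1}(1-\delta/2)]^2\epsilon^{-2}\rfloor$ with $a>0$ fixed. By Theorem 2 and monotonicity in $z$, $R_n(\epsilon\sqrt n)$ has a limit below $\delta$ if $a>1$, and above $\delta$ if $a<1$. Adding rows cannot increase the optimal error probability at accuracy $\epsilon$, and the claim follows. ∎

**Proof of Theorem 3.** Since $R_n^*\le R_n$, it suffices to bound $R_n$ from above and $R_n^*$ from below.

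*Upper bound.* Choose $r$ with $r/\sqrt n\to\infty$ and $pr=o(n)$, and let $m$ be of order $n$. Put $\sigma_j=\|\mathbf x[j]\|_2$ and $\omega_j=\sigma_j^\alpha/\sum_l\sigma_l^\alpha$. Then $\tilde\sigma_j^2=\sigma_j^2Q_j$, where the $Q_j$ are i.i.d. with law $\chi_r^2/r$. Since $E\sum_j(Q_j-1)^2=2p/r\to0$, we have $\max_j|Q_j-1|=o_P(1)$.

Given the $D_{ij}$, the measurement $y_i$ is normal with variance $\sum_jD_{ij}\sigma_j^2$. So the $i$-th summand in (3) equals $g_i^2W_i$, where
$$W_i=\frac{\sum_jD_{ij}\sigma_j^2}{\sum_jD_{ij}\tilde\sigma_j^2},\qquad|W_i-1|\le\max_j|Q_j^{-1}-1|=o_P(1).$$
The $g_i$ are i.i.d. standard normal and independent of the $D_{ij}$ and $Q_j$.

For numbers $a_j\ge0$, not all zero, the Laplace transform of $D$ gives
$$E\frac{a_jD_j}{\sum_la_lD_l}=\int_0^\infty\frac\alpha{2u}(2ua_j)^{\alpha/2}\exp\Big(-\sum_l(2ua_l)^{\alpha/2}\Big)du=\frac{a_j^{\alpha/2}}{\sum_la_l^{\alpha/2}} .$$
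Apply this with $a_j=\tilde\sigma_j^2$. Given the $Q_j$, the mean of (3) divided by $\|\mathbf x\|_{2,\alpha}^2$ is
$$\Big(\sum_j\omega_jQ_j^{\alpha/2}\Big)^{2/\alpha-1}\sum_j\omega_jQ_j^{\alpha/2-1}.$$
The terms linear in $Q_j-1$ cancel, because $(2/\alpha-1)\alpha/2+\alpha/2-1=0$. So this ratio is $1+O_P(\sum_j\omega_j(Q_j-1)^2)=1+O_P(1/r)$.

In addition, the conditional variance of $m^{-1/2}\sum_ig_i^2(W_i-1)$ is $o_P(1)$, and $\sum_j\tilde\sigma_j^\alpha/\sum_j\sigma_j^\alpha=1+o_P(1)$. Consequently, uniformly in $\mathbf x$,
$$\sqrt m\left(\frac{\widehat{\|\mathbf x\|_{2,\alpha}^2}}{\|\mathbf x\|_{2,\alpha}^2}-1\right)=\frac1{\sqrt m}\sum_{i=1}^m(g_i^2-1)+o_P(1).$$
Each norm is therefore estimated with limiting variance $1/2$. The leading terms for the two norms are independent. Dividing the remaining $n-pr$ rows in the ratio $|\eta_1|:|\eta_2|$ gives the variance $V_0$.

*Lower bound.* Fix a sequence of designs, $H\ge1$ and $\zeta>z/\sqrt{V_0}$. Put
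$$h=\frac{2\zeta}{\sqrt{2n}},\qquad t_{1k}=e^{kh\,\mathrm{sgn}(\eta_1)},\qquad t_{2k}=e^{kh\,\mathrm{sgn}(\eta_2)},\qquad\lambda=p^{(1/\alpha_1+1/\alpha_2)/2}.$$
Let $\mathbf x_k$ have independent centered Gaussian entries, with variance $t_{1k}^2/d$ in the first $p-1$ blocks and $\lambda^2t_{2k}^2/d$ in the last. Since $E|(\chi_d^2/d)^{\alpha/2}-1|=O(d^{-1/2})$,
$$\|\mathbf x_k\|_{2,\alpha}^\alpha=\big((p-1)t_{1k}^\alpha+\lambda^\alpha t_{2k}^\alpha\big)\big(1+O_P(d^{-1/2})\big).$$
We have $\lambda^{\alpha_1}=o(p)$, $p=o(\lambda^{\alpha_2})$ and $d/n\to\infty$. Comparing the logarithm of the first factor with its value at $k=0$ proves (4), with deterministic $\tau$ and $a=\zeta\sqrt{V_0}$.

Given $A$, the vector $A\mathbf x_k$ is centered Gaussian, and the covariances satisfy $e^{-2h}\Sigma_k\preceq\Sigma_{k+1}\preceq e^{2h}\Sigma_k$. Diagonalize both on their common range. We then compare at most $n$ independent normal variables, whose log standard deviations differ by numbers $h_i$ with $|h_i|\le h$. Under hypothesis $k$, the log-likelihood ratio is
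$$\sum_i\Big(\tfrac12g_i^2(1-e^{-2h_i})-h_i\Big)=\sum_ih_i(g_i^2-1)-\sum_ih_i^2+o_P(1),$$
uniformly in $A$. Here $2\sum_ih_i^2\le4\zeta^2$ and $\max_i|h_i|\to0$. The Lindeberg central limit theorem [8] and the subsequence argument of Step 4 give (5). Apply Lemma 4, and let $H\to\infty$ and $\zeta\downarrow z/\sqrt{V_0}$. ∎

Lemma 4 is a version of the standard reduction from estimation to testing between priors; see [17, Chapter 2].
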